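\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Conditional Validity in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analysis is often run, or reported, because of what earlier analyses of the same data showed. Selective inference therefore asks that it be valid conditionally on those earlier outcomes. Dwork, Feldman, Hardt, Pitassi, Reingold and Roth prove their transfer theorem for pure differential privacy in such a conditional form. Their theorem for approximate differential privacy, which gives their square-root savings in sample size, is not conditional.

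We determine which savings survive conditioning. An analyst asks $r$ rounds of $k$ statistical queries over a universe of size $e^d$. Each round must be answered within $\tau$ with probability $1-\beta$, given any history of the earlier rounds. For $(d/\tau^2)^2\le k\le\exp(\tau^2e^{d/2})$, we show that the optimal number of samples is
\[
\frac{r\log(1/\beta)+\min\{r,d\}\log k}{\tau^2},
\]
up to a factor $O(\log^3(1/\tau))$. Thus no square-root saving survives, and for the first $d$ rounds it is optimal to collect fresh data in every round. After that, a whole round costs only as much as one query. The lower bound comes from a converse to the transfer theorem: an oracle that stays conditionally valid for $d$ rounds yields a purely differentially private algorithm.
\end{abstract}

\section{Introduction}

There are two guarantees one may want from a dataset that is analyzed many times. The first is that, with high probability over the whole study, the reported estimates are accurate. The second is that each estimate is accurate with high probability \emph{given what was observed before it}. The first says little about an analysis that is only run after a surprising sequence of outcomes, because that sequence may be as rare as failure itself. The second is the standard of selective inference \cite{FST14}. It is also the kind of assumption under which alpha-investing controls false discoveries \cite{FS08}. Collecting fresh data for every analysis provides both.

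Dwork et al.\ \cite{DFH15a} showed that the first guarantee is much cheaper than fresh data. Consider $m$ adaptive queries with tolerance $\tau$ over a universe $\X$, and let $d=\ln|\X|$. From pure differential privacy they obtain the sample bound $O(d\log m/\tau^4)$. From approximate differential privacy they obtain bounds that grow only as $\sqrt d$ or, up to logarithms, as $\sqrt m$. They also give the bound $O(r\log m/\tau^2)$ for queries chosen in $r$ rounds.

Their proofs contain an asymmetry. Under pure privacy they show that an empirical average stays concentrated after conditioning on any one output, however unlikely \cite[Sections 3.1 and 4]{DFH15a}. Under approximate privacy they point out that this conditioning breaks down, and they replace it by a coarser one. They also set sequential testing aside because it needs conditional guarantees. We ask how far their results can be strengthened to the second guarantee, and we find that the asymmetry belongs to the problem and not to the proofs.

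\subsection{Problem Definition}

An \emph{oracle} holds $n$ independent samples from an unknown distribution $P$ over $\X$. In each of $r$ rounds, an analyst submits a \emph{batch} of $k$ functions $\phi\colon\X\to[0,1]$ and receives estimates of their expectations $P[\phi]$. The answer to a batch is \emph{valid} if all $k$ estimates are within $\tau$. We write $m=rk$. The case $k=1$ is the fully adaptive setting. An exponentially large $k$ describes, for example, a study that evaluates every model in a class.

We call the oracle \emph{conditionally valid} if, for every $P$ and every history of earlier rounds that has positive probability, the next answer is valid with conditional probability at least $1-\beta$. The same bound then holds given any event determined by the earlier rounds, such as the event that a particular batch was selected. Conversely, an analyst may submit a given batch only after one particular history. So our requirement is exactly validity given the selected batch, against all analysts.

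\subsection{Our Results}

Our main result is a lower bound. It assumes nothing about the oracle's privacy, running time, or accuracy on its sample.

\begin{theorem}[Informal]\label{thm:lower-intro}
If $(d/\tau^2)^2\le k\le \exp(\tau^2\sqrt{|\X|})$, every conditionally valid oracle needs
\[
n=\Omega\left(\frac{r\log(1/\beta)+\min\{r,d\}\log k}{\tau^2}\right)
\]
samples, even if the same batch is submitted in every round.
\end{theorem}

The first term is elementary. The second shows that sample splitting is optimal up to a constant factor, in all parameters, when $r\le d$. For larger $r$ it shows that the product $d\log k$ in the pure privacy bound of \cite{DFH15a} cannot be replaced by $\sqrt d\log k$.

One might expect sample splitting to remain optimal for all $r$, since an unlikely history can mislead the oracle again in every round. It does not.

\begin{theorem}[Informal]\label{thm:upper-intro}
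There is a conditionally valid oracle with
\[
n=O\left(\frac{r\log(1/\beta)+d\log(m/\tau)\log^3(1/\tau)}{\tau^2}\right).
\]
\end{theorem}

In the range of Theorem~\ref{thm:lower-intro}, this determines the sample complexity up to a factor $O(\log^3(1/\tau))$. For small constant $\tau$ and $\beta$ it is, up to constant factors,
\[
\begin{cases}
r\log k & \text{if } r\le d,\\
d\log k & \text{if } d\le r\le d\log k,\\
r & \text{if } r\ge d\log k.
\end{cases}
\]
The height of the middle plateau is the sample complexity of answering one batch with pure differential privacy. This is an instance of a general equivalence.

\begin{theorem}[Informal]\label{thm:equiv-intro}
Fix $\tau$ and $\beta$, let $r\ge d$, and consider any problem of minimizing a bounded loss. An oracle that solves it $r$ times with conditional validity from $n$ samples yields a purely private algorithm with $O(n)$ samples. A purely private algorithm with $N$ samples yields such an oracle with $O(N+r)$ samples. Each conversion multiplies the tolerance by a constant.
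\end{theorem}

Formal statements appear as Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:equiv}. Our oracle is not computationally efficient, and we do not know whether the factor $\log^3(1/\tau)$ is needed. The histories used in the lower bound can be very unlikely and can contain wrong answers. Rare histories must play a role, because validity given events of probability at least $\delta$ already follows from ordinary validity with failure probability $\beta\delta$.

\subsection{Overview of Techniques}

For the lower bound, we give each history a potential: the logarithm of its largest likelihood under any distribution, relative to its likelihood under the uniform distribution. The potential never exceeds $nd$. Hence there is a history after which no answer can raise it by more than $nd/r$. Let $Q$ be the distribution that best explains this history. Any mixture $(P+Q)/2$ explains it at least $2^{-n}$ times as well. It follows that, under all these mixtures, the law of the next answer is at most $2^ne^{nd/r}$ times one fixed law. Domination by a fixed law is the property behind packing bounds for pure privacy, and we can now apply such a bound.

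For the upper bound, we start from an oracle whose answers are determined by a short code. With a small probability in each round, it answers from a \emph{decoy} code, drawn from an observer's current posterior over codes. A code then loses at most a factor of order $1/\beta$ of its posterior weight per round. So the length of the code enters the likelihood ratios only once, however often the history appears to switch between codes.

With a multiplicative weights code, this gives Theorem~\ref{thm:upper-intro} with $\tau^{-4}$ in the second term. To reach $\tau^{-2}$, we split the sample into $O(\log(1/\tau))$ blocks and encode the differences between consecutive blocks. Conditioning may bias the first block badly. But a difference of size $\lambda$ has a code of length proportional to $\lambda^2$, and it occurs with probability $\exp(-\Omega(n\lambda^2))$. The bias can therefore be halved from each block to the next, and the last block is accurate.

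\subsection{Related Work}

Without conditioning, Bassily et al.\ \cite{BNS16} improved the bounds of \cite{DFH15a} to $\tilde O(\sqrt m/\tau^2)$ and $\tilde O(\sqrt d\log m/\tau^3)$. Gribelyuk et al.\ \cite{GLL26} recently obtained $\sqrt m/\tau+1/\tau^2$ and $\sqrt d/\tau^2$, up to factors polylogarithmic in $m/(\tau\beta)$. Lower bounds were proved by Hardt and Ullman \cite{HU14} and Steinke and Ullman \cite{SU15}. The closest to ours is the bound $\Omega(\sqrt d\log m/(\tau^2\log(1/\tau)))$ of Lyu and Talwar \cite{LT24}, whose attack takes $O(d)$ rounds. With as many rounds, Theorem~\ref{thm:lower-intro} has $d$ in place of $\sqrt d$, which the upper bounds above rule out for unconditional validity. Stronger lower bounds are also known for restricted oracles, namely those that generalize post hoc \cite{NSS18} and deterministic ones \cite{CKM26}.

Work on selective inference usually constructs conditional tests for a specified selection rule and model \cite{FST14}, sometimes with randomization inspired by privacy \cite{TT18}. We know of no earlier characterization of the cost of conditional validity over many rounds of arbitrary queries. Bun et al.\ \cite{BGH23} prove equivalences between approximate privacy and other notions of stability. In Theorem~\ref{thm:equiv-intro}, privacy follows from an accuracy requirement alone.

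Several of our ingredients come from earlier work. Packing bounds for pure privacy appear in \cite{HT10,Har11}. Beimel, Nissim and Stemmer \cite{BNS13} characterized purely private learning by a fixed distribution over hypotheses, and we use their argument in Section~\ref{sec:beyond}. Our code is based on private multiplicative weights \cite{HR10}, analyzed by description length in the manner of \cite{DFH15b}. The idea of saving powers of $\tau$ through a hierarchy of blocks that correct one another is due to Gribelyuk et al.\ \cite{GLL26}; we give a description-length version of it. The decoy rule is a form of randomized response \cite{War65}, and its analysis resembles the mixing of posteriors in online learning \cite{BW02}.

\section{Preliminaries}

The universe $\X$ is finite with $|\X|\ge2$, and $d=\ln|\X|$. We assume $n\ge1$ and $0<\tau\le1/40$, and unless stated otherwise $0<\beta\le1/4$. For a signed measure $w$ on $\X$, let $w[\phi]=\sum_xw(x)\phi(x)$. For a batch $\Phi$, let $w[\Phi]$ be the vector of these values. We write $\cE_S$ for the empirical distribution of a dataset $S$.

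An algorithm is \emph{$\varepsilon$-differentially private} if changing one element of its dataset changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. Appendix~\ref{app:tools} states the standard tools that we use.

A \emph{history} is a sequence $h=(\Phi_1,a_1,\dots,\Phi_t,a_t)$ of batches and answers. Let $f_h(S)$ be the probability that the oracle, holding $S$, returns $a_1,\dots,a_t$ when asked $\Phi_1,\dots,\Phi_t$. Put
\[
F_h(P)=\E_{S\sim P^n}f_h(S).
\]
The analyst sees $S$ only through the answers. So, given $h$, the dataset has density $f_h/F_h(P)$ with respect to $P^n$, whatever the analyst's strategy. When the next batch is understood, $ha$ denotes $h$ extended by that batch and the answer $a$.

We assume that each fixed sequence of batches has countably many possible answers. This does not affect our lower bounds for statistical queries: rounding to a fine grid merges histories, and so preserves the following property with an arbitrarily small loss in tolerance.

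\begin{definition}\label{def:cv}
An oracle is $(\tau,\beta)$-\emph{conditionally valid} for $r$ rounds of $k$ queries if, for every $P$, every history $h$ of fewer than $r$ rounds, and every next batch $\Phi$,
\[
\sum_{a:\ \|a-P[\Phi]\|_\infty\le\tau}F_{ha}(P)\ \ge\ (1-\beta)F_h(P).
\]
\end{definition}

\begin{lemma}\label{lem:ratio}
Split the dataset as $S=(S',S'')$, where $S'$ may be empty. Suppose that $F_h(P)>0$ and that $f_h(S',S'')\le Kf_h(S',T'')$ for all $S',S'',T''$. Then every event $E$ determined by $S''$ satisfies $\Pr[E\mid h]\le K\Pr[E]$.
\end{lemma}

\begin{proof}
Let $\bar f(S')$ be the expectation of $f_h(S',T'')$ over a fresh sample $T''$. Then $f_h(S)\le K\bar f(S')$. By independence, $\E[f_h(S)\mathbf 1_E]\le K\,\E[\bar f(S')]\Pr[E]=KF_h(P)\Pr[E]$.
\end{proof}

\subsection{Two elementary bounds}

By Hoeffding's inequality, using $\lceil\ln(2k/\beta)/(2\tau^2)\rceil$ fresh samples in each round is conditionally valid. For $k=1$, a standard two-point argument shows that this is optimal. In particular, no bound of order $\sqrt m$ is possible.

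\begin{proposition}\label{prop:two}
Conditional validity for $r$ repetitions of one Boolean nonconstant query requires $n\ge r\ln(1/\beta)/(260\tau^2)$.
\end{proposition}

\begin{proof}
Let $P_+$ and $P_-$ be supported on the same two points, with $P_\pm[\phi]=1/2\pm2\tau$. Given any history, the next answer exceeds $1/2$ with probability at least $1-\beta$ under $P_+$ and at most $\beta$ under $P_-$. By the chain rule, the KL divergence between the two laws of the whole history is at least
\[
r(1-2\beta)\ln\frac{1-\beta}{\beta}\ge\frac r4\ln\frac1\beta .
\]
By data processing, it is at most $n\,\mathrm{KL}(P_+\|P_-)\le n(4\tau)^2/(1/4-4\tau^2)\le65n\tau^2$.
\end{proof}

\section{Conditional Validity and Pure Differential Privacy}

The key step makes no use of accuracy. It says that every oracle has a history after which its next output reveals a bounded amount about a large family of distributions.

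\begin{lemma}\label{lem:stable}
Suppose that an oracle with $n$ samples receives the same request $r$ times, and that its outputs lie in a countable set. There are a history $h$ of fewer than $r$ rounds, a distribution $Q$ over $\X$, and a distribution $\mu$ over outputs with the following property. For every $\eta\in(0,1)$ and every distribution $P$ with $P\ge\eta Q$ pointwise, we have $F_h(P)>0$ and
\[
\frac{F_{ha}(P)}{F_h(P)}\le\eta^{-n}e^{nd/r}\mu(a)\qquad\text{for every output }a.
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $\X$. Since $P^n\le e^{nd}U^n$ pointwise, $F_h(P)\le e^{nd}F_h(U)$ for all $P$ and $h$. Call $h$ \emph{feasible} if $F_h(U)>0$. Infeasible histories have probability zero under every $P$. For feasible $h$, define
\[
\Psi(h)=\ln\max_P\frac{F_h(P)}{F_h(U)} .
\]
The maximum exists because $F_h$ is a polynomial on the simplex. The empty history has $\Psi=0$, and every feasible history has $\Psi\le nd$.

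Suppose that every feasible history of fewer than $r$ rounds had a feasible one-round extension that raises $\Psi$ by more than $nd/r$. Following such extensions for $r$ rounds would give $\Psi>nd$. Hence some feasible $h$ of fewer than $r$ rounds has no such extension. For this $h$, and for all $P$ and $a$,
\begin{equation}\label{eq:num}
F_{ha}(P)\le e^{\Psi(h)+nd/r}F_{ha}(U).
\end{equation}

Let $Q$ attain the maximum in $\Psi(h)$, and put $\mu(a)=F_{ha}(U)/F_h(U)$. If $P\ge\eta Q$, then $P^n\ge\eta^nQ^n$, and so
\begin{equation}\label{eq:den}
F_h(P)\ge\eta^nF_h(Q)=\eta^ne^{\Psi(h)}F_h(U)>0 .
\end{equation}
Dividing \eqref{eq:num} by \eqref{eq:den} proves the lemma.
\end{proof}

For a batch $\Phi$, let $H(\Phi,\alpha)$ be the logarithm of the largest number of distributions whose vectors $P[\Phi]$ are pairwise more than $\alpha$ apart in $\ell_\infty$. The lemma gives a lower bound for every batch in terms of this quantity.

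\begin{theorem}\label{thm:entropy}
Let $\beta\in(0,1)$. If an oracle with $n$ samples is $(\tau,\beta)$-conditionally valid for $r$ repetitions of a batch $\Phi$, then
\[
H(\Phi,4\tau)\le n\left(\ln2+\frac dr\right)+\ln\frac1{1-\beta}.
\]
\end{theorem}

\begin{proof}
Take $h,Q,\mu$ from Lemma~\ref{lem:stable}, and let $P_1,\dots,P_M$ attain $H(\Phi,4\tau)$. Let $V_i$ be the set of answers that are valid for $(P_i+Q)/2$. The true answer vectors of these mixtures are pairwise more than $2\tau$ apart, so the sets $V_i$ are disjoint. Conditional validity at $h$ and the lemma with $\eta=1/2$ give
\[
1-\beta\le2^ne^{nd/r}\mu(V_i).
\]
Summing over $i$ gives $M(1-\beta)\le2^ne^{nd/r}$.
\end{proof}

This yields the converse to the transfer theorem.

\begin{corollary}\label{cor:dp}
Suppose that an oracle with $n$ samples is $(\tau,1/2)$-conditionally valid for $r$ repetitions of $\Phi$. For every $\varepsilon\in(0,1]$, there is an $\varepsilon$-differentially private algorithm that, on any dataset $T$ of a suitable size $O(n(1+d/r)/(\varepsilon\tau))$, estimates all entries of $\cE_T[\Phi]$ within $5\tau$ with probability $9/10$.
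\end{corollary}

\begin{proof}
By maximality, every vector $\cE_T[\Phi]$ is within $4\tau$ of one of the vectors $P_i[\Phi]$ above. Select one of these by the exponential mechanism, with cost $\|P_i[\Phi]-\cE_T[\Phi]\|_\infty$. By Theorem~\ref{thm:entropy}, $\ln M=O(n(1+d/r))$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. If
\begin{equation}\label{eq:range}
(d/\tau^2)^2\le k\le\exp\big(\tau^2\sqrt{|\X|}\big),
\end{equation}
then every $(\tau,\beta)$-conditionally valid oracle for $r$ rounds of $k$ queries has
\[
n\ge c\,\frac{r\ln(1/\beta)+\min\{r,d\}\ln k}{\tau^2}.
\]
This holds even if one fixed batch of Boolean queries is submitted in every round.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:packing} provides a Boolean batch $\Phi$ with $H(\Phi,4\tau)=\Omega(d\ln k/\tau^2)$. Theorem~\ref{thm:entropy} gives $H(\Phi,4\tau)\le3n\max\{1,d/r\}$, so $n=\Omega(\min\{r,d\}\ln k/\tau^2)$. The batch contains a nonconstant query. Discarding the other answers preserves conditional validity, so Proposition~\ref{prop:two} applies as well. Average the two bounds.
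\end{proof}

The second term hardly depends on the confidence level. If $n$ is below a small constant times $\min\{r,d\}\ln k/\tau^2$, then by Theorem~\ref{thm:entropy} there are a distribution and a history given which the next answer is valid with probability only $\exp(-\Omega(d\ln k/\tau^2))$.

\section{A Nearly Optimal Oracle}

We first show how to bound the likelihood ratios of an oracle whose answers have a short code. We then construct the code and combine the two.

\subsection{Decoys}

Let $C$ be a finite set of \emph{codes}. A \emph{decoder} maps a code $c$ and the batches $\Phi_1,\dots,\Phi_t$ to an answer $D_t(c)$ for round $t$. It does not see the data.

We start with the simplest version of the rule. Let $\pi$ be the posterior over codes given the history so far, for a uniform prior. An oracle with code $c$ returns $D_t(c)$ with probability $1-\beta_0$. Otherwise it returns $D_t(c')$ for a decoy $c'\sim\pi$. Let $p$ be the $\pi$-mass of the codes that decode to $a$. The observer expects the answer $a$ with probability exactly $p$, and every code produces it with probability at least $\beta_0p$. By Bayes' rule, every code keeps at least a $\beta_0$ fraction of its posterior mass.

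We need a version for codes with several parts, in which the history depends less on the later parts. Let $C=C_0\times\dots\times C_J$, and write $c_{<j}=(c_0,\dots,c_{j-1})$. Fix positive numbers $\beta_0,\dots,\beta_J$ with sum less than one. We define weights $q_h(c)$ recursively, starting from $q_h\equiv1$ for the empty history. Let $\pi_h(\cdot\mid c_{<j})$ be the distribution proportional to $q_h$ on the codes that begin with $c_{<j}$.

\medskip\noindent\textbf{Decoy rule} (code $c$, history $h$ of $t-1$ rounds). For each $j\in\{0,\dots,J\}$, with probability $\beta_j$, draw $c'\sim\pi_h(\cdot\mid c_{<j})$ and return $D_t(c')$. With the remaining probability, return $D_t(c)$.

\medskip\noindent Let $q_{ha}(c)$ be $q_h(c)$ times the probability that this rule returns $a$. Call a history \emph{possible} if each of its answers is the decoding of some code in that round. The decoy with $j=0$ can be any code. By induction, $q_h$ is therefore positive on all of $C$ for every possible $h$, and the rule is well defined.

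\begin{lemma}\label{lem:decoy}
Let $h$ be a possible history of $t$ rounds, and let $0\le j\le J$. If $c_{<j}=c'_{<j}$, then
\[
q_h(c')\le|C_j|\cdots|C_J|\ \beta_j^{-t}\,q_h(c).
\]
\end{lemma}

\begin{proof}
Consider one step, from a possible history $g$ to a possible history $ga$ of $s$ rounds. For $0\le i\le J+1$, let $p_i(c)$ be the probability that $D_s(\tilde c)=a$ when $\tilde c\sim\pi_g(\cdot\mid c_{<i})$. In particular, $p_{J+1}(c)$ is the indicator that $D_s(c)=a$. Put $\beta_{J+1}=1-\sum_{i\le J}\beta_i$. The rule returns $a$ with probability
\[
\kappa(c)=\sum_{i=0}^{J+1}\beta_ip_i(c).
\]

Now draw $\tilde c\sim\pi_g(\cdot\mid c_{<j})$. For $i<j$ we have $p_i(\tilde c)=p_i(c)$. For $i\ge j$, the tower property gives $\E\,p_i(\tilde c)=p_j(c)$. Therefore
\[
\E\,\kappa(\tilde c)\le\sum_{i<j}\beta_ip_i(c)+p_j(c)\le\frac{\kappa(c)}{\beta_j},
\]
and hence
\[
\pi_{ga}(c\mid c_{<j})=\pi_g(c\mid c_{<j})\,\frac{\kappa(c)}{\E\,\kappa(\tilde c)}\ge\beta_j\,\pi_g(c\mid c_{<j}).
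\]
After $t$ steps, $\pi_h(c\mid c_{<j})\ge\beta_j^t/(|C_j|\cdots|C_J|)$. Since $\pi_h(c'\mid c_{<j})\le1$, the lemma follows.
\end{proof}

\subsection{Encoding the difference of two samples}

Fix $\gamma\in(0,1/2]$ and let
\[
L=\frac{2\ln(2|\X|)\ln(4m/\gamma)}{\gamma^2}.
\]
An encoder receives pairs $(\phi_i,y_i)$, for $i=1,\dots,m$, with \emph{targets} $y_i\in[-1,1]$. After each pair it writes one symbol, which may be blank. A decoder sees only the queries and the symbols, and outputs a number after each symbol. We say that the targets \emph{have radius} $\lambda$ if some signed measure $w$ with $\|w\|_1\le\lambda$ satisfies $|y_i-w[\phi_i]|\le\gamma$ for all $i$ so far.

\begin{lemma}\label{lem:code}
For every $\lambda>0$, there are an encoder, a decoder, and a set of at most $\exp(\lambda^2L)$ strings of length $m$ with the following properties. At all times, the encoder's output padded with blanks lies in this set. If the targets so far have radius $\lambda$, every decoded number so far is within $2\gamma$ of its target.
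\end{lemma}

\begin{proof}
The nonblank symbols are the multiples of $\gamma$ in $[-1,1]$. The set consists of the strings with at most $u=\lfloor2\lambda^2\ln(2|\X|)/\gamma^2\rfloor$ nonblank symbols. Its size is at most $(1+3m/\gamma)^u\le\exp(\lambda^2L)$.

The decoder maintains a distribution $p$ on $\X\times\{\pm1\}$, initially uniform. Its prediction for $\phi_i$ is $\hat y_i=\lambda\,\E_{(x,\sigma)\sim p}[\sigma\phi_i(x)]$. On a blank, it outputs $\hat y_i$. On a symbol $v$, it outputs $v$, and sets $s_i=1$ if $v>\hat y_i$ and $s_i=-1$ otherwise. It then multiplies $p(x,\sigma)$ by $\exp(\eta s_i\sigma\phi_i(x))$, where $\eta=\gamma/\lambda$, and renormalizes.

The encoder simulates the decoder. If $|y_i-\hat y_i|>2\gamma$ and it has written fewer than $u$ nonblank symbols, it writes $y_i$ rounded toward zero to a multiple of $\gamma$. Otherwise it writes a blank.

It remains to show that the cap $u$ has no effect when the targets have radius $\lambda$. Run the encoder without the cap, and suppose that it makes $T$ updates. At each update, $s_i$ is the sign of $y_i-\hat y_i$, so $s_i(w[\phi_i]-\hat y_i)\ge\gamma$. Hoeffding's lemma, applied to each normalizing constant, gives the second inequality in
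\[
\frac\eta\lambda\sum_is_iw[\phi_i]\ \le\ \eta\Big\|\sum_is_i\phi_i\Big\|_\infty\ \le\ \ln(2|\X|)+\frac\eta\lambda\sum_is_i\hat y_i+\frac{T\eta^2}2,
\]
where the sums run over the updates. Hence $T\eta^2\le\ln(2|\X|)+T\eta^2/2$, which means $T\le u$.
\end{proof}

\begin{lemma}\label{lem:radius}
Fix at most $m$ queries. Let $A$ and $B$ be independent samples from $P$, each of size at least $N\ge L$. The targets $\cE_B[\phi_i]-\cE_A[\phi_i]$ fail to have radius $\lambda$ with probability at most $2\exp(-N\lambda^2/8)$.
\end{lemma}

\begin{proof}
Let $\rho$ be the least radius of the targets. If all averages on both samples are within $\gamma/2$ of their expectations, then $\rho=0$. Since $N\ge2\ln(8m)/\gamma^2$, this has probability at least $1-4me^{-N\gamma^2/2}\ge1/2$.

Changing one point of $A$ moves $\cE_A$ by at most $2/|A|$ in $\ell_1$, so it changes $\rho$ by at most $2/|A|$. The same holds for $B$. By McDiarmid's inequality, each tail of $\rho-\E\rho$ at distance $t$ has probability at most $e^{-Nt^2/4}$. The lower tail at $t=\E\rho$ gives $N(\E\rho)^2/4\le\ln2$. The upper tail and the inequality $(\lambda-\E\rho)_+^2\ge\lambda^2/2-(\E\rho)^2$ give the claim.
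\end{proof}

\subsection{The oracle}

\begin{theorem}\label{thm:upper}
For all $r$ and $k$, with $m=rk$, there is a $(\tau,\beta)$-conditionally valid oracle for $r$ rounds of $k$ queries with
\[
n=O\left(\frac{r\ln(1/\beta)+d\ln(m/\tau)\ln^3(1/\tau)}{\tau^2}\right).
\]
\end{theorem}

\begin{proof}
Let $J=\lceil\log_2(1/\tau)\rceil$ and $\gamma=\tau/(4(J+1))$. For $0\le j\le J$, put
\[
\beta_j=\beta\,2^{j-J-2},\qquad n_j=\big\lceil64L+32\cdot4^j(r+2)\ln(1/\beta_j)\big\rceil .
\]
Then $\sum_j\beta_j\le\beta/2$, and the $n_j$ are nondecreasing. Their sum is $O(JL+4^Jr\ln(1/\beta))$, which is the stated bound.

The oracle splits its dataset into blocks $S_0,\dots,S_J$ of sizes $n_0,\dots,n_J$. It runs $J+1$ encoders from Lemma~\ref{lem:code}. Encoder $j$ has radius $2^{-j}$, and we call its set of strings $C_j$. The decoder $D_t$ adds up the outputs of the $J+1$ individual decoders on the queries of round $t$. In each round the oracle does the following.
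\begin{enumerate}
\item For each query $\phi$ of the batch in turn, give the target $\cE_{S_0}[\phi]$ to encoder $0$ and the target $\cE_{S_j}[\phi]-\cE_{S_{j-1}}[\phi]$ to encoder $j\ge1$.
\item Pad the $J+1$ strings with blanks to obtain a code $c\in C_0\times\dots\times C_J$.
\item Answer by the decoy rule with code $c$.
\end{enumerate}

\emph{The likelihood.} The decoder $D_t$ reads only the first $tk$ symbols of each part, and the resampled parts of a decoy range over a set that does not depend on $c$. By induction on $t$, both the decoy rule in round $t$ and the weight $q_h(c)$ of a $t$-round history depend only on these symbols of $c$. So symbols written later do not affect earlier rounds, and
\[
f_h(S)=q_h(c(S)),
\]
where $c(S)$ is the padded code that $S$ produces on the queries of $h$. The parts $c_{<j}(S)$ depend only on $S_0,\dots,S_{j-1}$. Also $\ln(|C_j|\cdots|C_J|)\le2\cdot4^{-j}L$. By Lemmas~\ref{lem:decoy} and~\ref{lem:ratio}, every event $E$ determined by $S_j,\dots,S_J$ therefore satisfies
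\begin{equation}\label{eq:tilt}
\Pr[E\mid h]\le\exp(2\cdot4^{-j}L)\,\beta_j^{-r}\,\Pr[E].
\end{equation}

\emph{The bad events.} Fix $P$, a possible history $h$ of fewer than $r$ rounds, and a next batch. Together they specify a fixed list of at most $m$ queries. For $j<J$, let $E_j$ be the event that the targets of encoder $j+1$ on this list fail to have radius $2^{-j-1}$. Let $E_J$ be the event that $|\cE_{S_J}[\phi]-P[\phi]|>\tau/2$ for some $\phi$ on the list. Each $E_j$ is determined by $S_j,\dots,S_J$, and
\begin{equation}\label{eq:bad}
\Pr[E_j]\le2\exp(-n_j4^{-j}/32).
\end{equation}
For $j<J$ this is Lemma~\ref{lem:radius}. For $j=J$ it follows from Hoeffding's bound $2m\exp(-n_J\tau^2/2)$, because $n_J\tau^2/4\ge\ln m$ and $\tau^2\ge4^{-J}$. By \eqref{eq:tilt}, \eqref{eq:bad} and the choice of $n_j$,
\[
\Pr[E_j\mid h]\le2\beta_j^2\le\beta_j .
\]

\emph{Validity.} Suppose that no $E_j$ occurs. The targets of encoder $0$ always have radius $1$, so every decoded number is within $2\gamma$ of its target. The targets for a query $\phi$ sum to $\cE_{S_J}[\phi]$. Hence the decoded sum is within $2\gamma(J+1)+\tau/2=\tau$ of $P[\phi]$. Given $h$, some $E_j$ occurs with probability at most $\beta/2$, and the next round uses a decoy with probability at most $\beta/2$.
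\end{proof}

To compare this with Theorem~\ref{thm:lower}, put $d'=d\ln^3(1/\tau)$ and note that $d'\ln r\le d'\ln d'+r$. In the range \eqref{eq:range}, both $\ln d'$ and $\ln(1/\tau)$ are $O(\ln k)$. The bound of Theorem~\ref{thm:upper} is then $O((r\ln(1/\beta)+d'\ln k)/\tau^2)$. Together with sample splitting for $r\le d$, this gives the characterization in the abstract.

\begin{remark}
Without decoys the oracle is deterministic. It answers $m$ fully adaptive queries, all within $\tau$ with unconditional probability $1-\beta$, from
\[
O\big((\ln(1/\beta)+d\ln(m/\tau)\ln^3(1/\tau))/\tau^2\big)
\]
samples. This improves on the factor $\tau^{-4}$ for the deterministic oracle of \cite{DFH15b}.

To prove it, replace $r$ by $0$ in $n_j$. Once the analyst's coins and $S_0,\dots,S_{j-1}$ are fixed, the strings $c_j,\dots,c_J$ determine the whole interaction. So at most $\exp(2\cdot4^{-j}L)$ query lists can occur. A union bound and \eqref{eq:bad} show that $E_j$ holds for the actual list with probability at most $\beta_j$.
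\end{remark}

\section{Beyond statistical queries}\label{sec:beyond}

Neither Lemma~\ref{lem:stable} nor Lemma~\ref{lem:decoy} is specific to expectations. Let $Z$ be a countable set of models, each with a loss $\ell_z\colon\X\to[0,1]$. Call $z$ \emph{$\tau$-optimal} for $P$ if $P[\ell_z]\le\inf_{z'}P[\ell_{z'}]+\tau$. Such a $z$ is $(\tau+2\eta)$-optimal for every distribution within total variation distance $\eta$ of $P$.

An oracle now returns one model per round. It is $(\tau,\beta)$-conditionally valid if, for every $P$ and given any history of positive probability, the next model is $\tau$-optimal with probability at least $1-\beta$. A \emph{private $\tau$-learner} is a $1$-differentially private algorithm that, for every $P$, returns a $\tau$-optimal model with probability at least $1/2$.

\begin{theorem}\label{thm:equiv}
For every family of losses, the following hold.
\begin{enumerate}
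\item[(a)] A $(\tau,1/2)$-conditionally valid oracle for $r$ rounds with $n$ samples yields a private $4\tau$-learner with $O\big(n(\ln(1/\tau)+d/r)/\tau^2\big)$ samples.
\item[(b)] A private $\tau$-learner with $N$ samples yields a $(3\tau,\beta)$-conditionally valid oracle for $r$ rounds with $O\big((N+d+\ln(1/\tau)+r\ln(1/\beta))/\tau^2\big)$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $h,Q,\mu$ from Lemma~\ref{lem:stable}. For any $P$, apply the lemma to $(1-\tau)P+\tau Q$ with $\eta=\tau$. By conditional validity at $h$, the models that are $\tau$-optimal for this mixture have $\mu$-mass at least $e^{-K}$, where
\[
K=n\ln(1/\tau)+nd/r+\ln2 .
\]
These models are $3\tau$-optimal for $P$.

The learner draws $\lceil3e^K\rceil$ candidates from $\mu$, without looking at its data. It selects one by the exponential mechanism, with the empirical loss as cost. Some candidate is $3\tau$-optimal with probability at least $1-e^{-3}$. With $O(K/\tau^2)$ samples, with probability at least $9/10$, all candidates have empirical loss within $\tau/4$ of their expected loss, and the selected one is within $\tau/2$ of the least empirical loss. The output is then $4\tau$-optimal.

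(b) Let $\mu$ be the learner's output distribution on one fixed dataset. Any two datasets differ in at most $N$ elements. So, for every $P$, the $\tau$-optimal models have $\mu$-mass at least $e^{-N}/2$. The simplex has a net of total variation radius $\tau/2$ with at most $(3/\tau)^{|\X|}$ points. Draw $M=\lceil4e^N|\X|\ln(3/\tau)\rceil$ models from $\mu$. By a union bound, with positive probability they include a $\tau$-optimal model for every point of the net. Fix such a list. It contains a $2\tau$-optimal model for every $P$.

The oracle's code is the index of a model on the list with least empirical loss, and the decoder returns the indexed model. Use the decoy rule with $J=0$ and $\beta_0=\beta/2$. Let $E$ be the event that some model on the list has empirical loss more than $\tau/2$ from its expected loss. Outside $E$, the oracle's own model is $3\tau$-optimal. By Lemmas~\ref{lem:decoy} and~\ref{lem:ratio} and Hoeffding's inequality,
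\[
\Pr[E\mid h]\le M(2/\beta)^r\cdot2Me^{-n\tau^2/2}.
\]
This is at most $\beta/2$ for the stated number of samples.
\end{proof}

For example, consider agnostically learning halfspaces over $\{0,1\}^g$, with small constant $\tau$ and $\beta$. One fit takes $O(g)$ samples, while purely private learning takes $\Theta(g^2)$ \cite{FX15}. By (a), $r\le g$ conditionally valid fits need $\Omega(rg)$ samples, which is what fresh data uses. By (b), $O(g^2)$ samples suffice for as many as $g^2$ fits.

\begin{thebibliography}{DFH+15b}

\bibitem[BGH+23]{BGH23} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem[BNS13]{BNS13} A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of private learners. In \emph{ITCS}, 2013.

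\bibitem[BNS+16]{BNS16} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem[BUV14]{BUV14} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[BW02]{BW02} O. Bousquet and M. Warmuth. Tracking a small set of experts by mixing past posteriors. \emph{JMLR}, 3, 2002.

\bibitem[CKM+26]{CKM26} E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, and E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.

\bibitem[DFH+15a]{DFH15a} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015. arXiv:1411.2664.

\bibitem[DFH+15b]{DFH15b} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629, 2015.

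\bibitem[FS08]{FS08} D. Foster and R. Stine. Alpha-investing: A procedure for sequential control of expected false discoveries. \emph{J. Royal Statistical Society B}, 70(2), 2008.

\bibitem[FST14]{FST14} W. Fithian, D. Sun, and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.

\bibitem[FX15]{FX15} V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM J. Computing}, 44(6), 2015.

\bibitem[GLL+26]{GLL26} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

\bibitem[Har11]{Har11} M. Hardt. \emph{A Study of Privacy and Fairness in Sensitive Data Analysis}. PhD thesis, Princeton University, 2011.

\bibitem[HR10]{HR10} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

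\bibitem[HT10]{HT10} M. Hardt and K. Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[HU14]{HU14} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.

\bibitem[LT24]{LT24} X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[NSS+18]{NSS18} K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. The limits of post-selection generalization. arXiv:1806.06100, 2018.

\bibitem[SU15]{SU15} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.

\bibitem[TT18]{TT18} X. Tian and J. Taylor. Selective inference with a randomized response. \emph{Annals of Statistics}, 46(2), 2018.

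\bibitem[War65]{War65} S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{JASA}, 60, 1965.

\end{thebibliography}

\appendix

\section{A batch with many separated answers}

Bounds of the following kind underlie lower bounds for pure privacy \cite{Har11}. We include a proof for completeness. Its product structure follows \cite{BUV14,LT24}.

\begin{lemma}\label{lem:packing}
Under \eqref{eq:range}, there is a batch $\Phi$ of $k$ Boolean queries with $H(\Phi,4\tau)=\Omega(d\ln k/\tau^2)$.
\end{lemma}

\begin{proof}
Put
\[
b=\lfloor(40\tau)^{-2}\rfloor,\qquad \ell=\lfloor\tfrac18\ln k\rfloor,\qquad g=\lfloor\tfrac12\log_2|\X|\rfloor,\qquad s=4\ell b .
\]
By \eqref{eq:range} and $\tau\le1/40$, the integers $b,\ell,g$ are positive and $s\le\sqrt{|\X|}$. So we may regard $[s]\times\{\pm1\}^g$ as a subset of $\X$.

A Hamming ball of radius $s/4$ contains at most an $e^{-s/8}$ fraction of $\{\pm1\}^s$. A greedy choice therefore gives a set $W\subseteq\{\pm1\}^s$ with $|W|\ge e^{s/8}$ and pairwise distances at least $s/4=\ell b$.

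Fix distinct $z,z'\in W$, and partition the positions where they differ into $\ell$ groups of size at least $b$. Let $\sigma\in\{\pm1\}^s$ be uniform. On each group, the sum $Y=\sum_j\sigma_jz_j$ is symmetric and has $\E Y^4\le3(\E Y^2)^2$. By the Paley--Zygmund inequality, $Y\ge\sqrt b/2$ with probability at least $3/32>1/11$. The groups are independent, so with probability at least $11^{-\ell}$,
\begin{equation}\label{eq:sep}
\frac{\langle\sigma,z-z'\rangle}{2s}\ge\frac{\ell\sqrt b}{2s}=\frac1{8\sqrt b}\ge5\tau .
\end{equation}
Draw a list $\Sigma$ of $2s\cdot11^\ell$ independent sign vectors. The probability that some pair has no $\sigma\in\Sigma$ satisfying \eqref{eq:sep} is at most $4^se^{-2s}<1$. Fix a list that serves all pairs.

For $i\in[g]$ and $\sigma\in\Sigma$, let $\phi_{i,\sigma}(j,x)=(1+\sigma_jx_i)/2$, extended by zero to the rest of $\X$. The number of these queries is
\[
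(8gb)(\ell\,11^\ell)\le(d/\tau^2)\,e^{4\ell}\le k ,
\]
and we repeat queries to reach exactly $k$.

For $(z^1,\dots,z^g)\in W^g$, take the uniform distribution on the $s$ points $(j,z^1_j,\dots,z^g_j)$. Its value on $\phi_{i,\sigma}$ is $1/2+\langle\sigma,z^i\rangle/(2s)$. By \eqref{eq:sep}, any two of these distributions differ by at least $5\tau$ on some query. Hence
\[
H(\Phi,4\tau)\ge gs/8=g\ell b/2=\Omega(d\ln k/\tau^2).\qedhere
\]
\end{proof}

\section{Standard tools}\label{app:tools}

\paragraph{Hoeffding's lemma and inequality.} If $Y\in[-1,1]$, then $\ln\E e^{\eta Y}\le\eta\,\E Y+\eta^2/2$. For a fixed $\phi\colon\X\to[0,1]$ and $S\sim P^n$, each tail of $\cE_S[\phi]-P[\phi]$ at distance $t$ has probability at most $e^{-2nt^2}$.

\paragraph{McDiarmid's inequality.} Suppose that a function of independent variables changes by at most $c_i$ when the $i$th variable changes. Then each of its tails at distance $t$ from its mean has probability at most $\exp(-2t^2/\sum_ic_i^2)$.

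\paragraph{The exponential mechanism \cite{MT07}.} Suppose that each of $M$ candidates has a cost that changes by at most $1/N$ when one element of the dataset changes. There is an $\varepsilon$-differentially private algorithm that, with probability at least $1-\delta$, selects a candidate whose cost is within $2\ln(M/\delta)/(\varepsilon N)$ of the minimum.

\end{document}
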